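\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}

\title[Correlation Order for Diffusive SMEs]{Lower Bounds on the Correlation
Order Needed to Identify Diffusive Stochastic Master Equations}
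\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parameters of a continuously measured quantum system can be estimated
without filtering by fitting the mean of the record or its correlation
functions. We study how many correlation functions are needed in the worst
case for a $d$-level system with time-independent coefficients. We construct a
system with a pure initial state and three channels, all perfectly monitored,
in which no correlation function of order below
$\sqrt{2/27}\,d^{3/2}-O(d)$ depends on the phase of the third measurement
operator. This phase can be estimated at rate $\sqrt N$ from $N$ independent
records. It cannot be estimated consistently from their average, or from the
empirical means of any fixed finite family of polynomial statistics of degree
below that order. When unmonitored channels are also allowed, we find the
worst case exactly: the correlation functions up to order $2d^2-1$ determine
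the law of the record among $d$-level models, and those up to order $2d^2-2$
do not. For perfect monitoring with at least two channels, the worst-case
exponent therefore lies between $3/2$ and $2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\rho_t\in M_d(\CC)$ be the conditional state of a quantum system measured
continuously during $[0,T]$, and let $Y=(Y^1,\dots,Y^r)$ be the record. They
obey the diffusive stochastic master equation
\begin{equation}\label{eq:sme}
 d\rho_t=\cL\rho_t\,dt+\sum_{k=1}^r
 \bigl(\cK_k\rho_t-\Tr(\cK_k\rho_t)\rho_t\bigr)\,dW^k_t,
 \qquad
 dY^k_t=\Tr(\cK_k\rho_t)\,dt+dW^k_t .
\end{equation}
Here $W$ is a standard Wiener process in $\RR^r$, and
\begin{equation}\label{eq:generator}
 \cK_k\rho=L_k\rho+\rho L_k^*,\qquad
 \cL\rho=-i[H,\rho]+\sum_{k=1}^r\mathcal D[L_k]\rho
 +\sum_{j=1}^s\mathcal D[V_j]\rho,
\end{equation}
with $H=H^*$ and $\mathcal D[L]\rho=L\rho L^*-\frac12(L^*L\rho+\rho L^*L)$.
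All coefficients are constant in time. The $L_k$ are the measurement
operators, and the $V_j$ describe channels that are not observed. We call the
model \emph{fully monitored} if $s=0$. See \cite{BG} for the general theory.

Kobayashi and Nakajima \cite{KN} estimate the parameters of a fully monitored
model from $N$ independent records. Their estimator compares the averaged
record with the mean signal, so no filter has to be run. They prove
consistency and asymptotic normality under the hypothesis that the mean signal
determines the parameter \cite[Assumption~2]{KN}. The natural way to weaken
this hypothesis is to fit multi-time correlation functions as well, since
these are also computed from deterministic equations. That method was
developed by Tilloy \cite{Til} and by Guilmin, Rouchon and Tilloy \cite{GRT}.
The Fisher information in the first two correlation functions was studied by
Kiilerich and M{\o}lmer \cite{KM}.

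How many orders must be added before the hypothesis reduces to identifiability
of the law of the record? H\"ubener, Mari and Eisert \cite{HME} showed that a
generic continuous matrix product state is determined by its two- and
three-point functions, and noted that higher orders can occur. Tilloy
\cite{Til} raised the question for continuous measurement and drew the
corresponding generic conclusion. In the worst case, order $2d-1$ suffices for
a classical $d$-state Markov chain observed in white noise, by a standard
dimension count. For quantum hidden Markov models in discrete time the same
count gives words of length $2d^2-1$; see \cite[Corollary~1]{RE}, and
\cite{LQ} for quantum automata. It is not evident that \eqref{eq:sme} comes
near this bound. The $d^2$ eigenvalues of $\cK_k$ are fixed by the $d$
eigenvalues of $L_k$, and under full monitoring the same operators also fix
all of the dissipation. We know of no earlier superlinear lower bound for
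equations of this form.

This paper gives two such bounds. The first is in the setting of \cite{KN}. We
construct a fully monitored model whose only parameter is the phase of one
measurement operator, that is, the phase of one local oscillator. The
parameter first appears in a correlation function of order
$\sqrt{2/27}\,d^{3/2}+O(d)$. We deduce lower bounds for all estimators based
on the averaged record or on finitely many empirical correlations of lower
order. The second result allows unmonitored channels, as in \cite{Til,GRT},
and shows that the worst-case order is then exactly $2d^2-1$. Our examples are
not generic. For fully monitored models we do not close the gap between the
exponents $3/2$ and $2$, and our lower bound needs at least two channels.

The first construction starts from a solution of the planar Helmholtz equation
made of $q$ plane waves with polynomial amplitudes of degree less than $\ell$.
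Such a solution can vanish to order about $q\ell/2$ at the origin. We make it
the interference term of a likelihood, using one level for each plane wave and
about $\ell^2/2$ levels for all the amplitudes together. The exponent $3/2$
comes from taking $q\approx\ell^2$.

Several tools are classical. The contour integral \eqref{eq:Lambda} is adapted
from Hermite's integral for Hermite--Pad\'e approximation of exponentials, and
the inner product \eqref{eq:gram} is an observability Gramian. The weights in
Lemma~\ref{lem:moments} extend the usual interlacing construction of two
$d$-point distributions with $2d-2$ equal moments; see, e.g., \cite{WY}.
Restoring positivity by a strong reset is familiar from probabilistic automata
\cite{Tur}. Lemma~\ref{lem:sum} uses Lindeberg's replacement method, and its
rate is well known for real random variables with matching moments \cite{Gau}.

Section~\ref{sec:prelim} fixes the notation and states the known results that
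we use. The theorems are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:example} writes out a nine-level
example. Appendix~\ref{app} contains two lemmas on sums of independent
records.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}\leavevmode

\smallskip\noindent\textbf{(N1)}
A \emph{model} consists of a density matrix $\rho_0$ and the operators in
\eqref{eq:generator}. We realize $Y$ as the coordinate process on
$C([0,T];\RR^r)$. Wiener measure is denoted by $\W$, and $\E$ is expectation
under $\W$. We write $\dTV(P,P')=\sup_A|P(A)-P'(A)|$. The symbol $\mathbf 1$
denotes a column of ones.

\smallskip\noindent\textbf{(N2)}
For $f\in L^2([0,T];\RR^r)$ put $I(f)=\int_0^Tf\cdot dY$. Let $\cP_m$ be the
closure in $L^2(\W;\CC)$ of the polynomials of degree at most $m$ in the
variables $I(f)$. This is the sum of the Wiener chaoses of orders
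$0,\dots,m$. Its elements are called \emph{polynomial statistics of degree at
most $m$}. They include all polynomials of degree at most $m$ in sampled or
linearly filtered values of the record.

\smallskip\noindent\textbf{(N3)}
The \emph{correlation function of order $n$} is the family $g_n$ given by
\begin{equation}\label{eq:gn}
 g_n^{k_1,\dots,k_n}(t_1,\dots,t_n)
 =\Tr\bigl(\cK_{k_n}e^{(t_n-t_{n-1})\cL}\cdots
 \cK_{k_2}e^{(t_2-t_1)\cL}\cK_{k_1}e^{t_1\cL}\rho_0\bigr)
\end{equation}
for $0<t_1<\dots<t_n<T$; see \cite{BG,Til}. The function $g_1$ is the mean
signal $h$ of \cite{KN}.

\smallskip\noindent\textbf{(N4)}
The \emph{separation order} of two models is the least $n$ for which their
functions $g_n$ differ. By analyticity it does not depend on $T$. Let
$\kappa(d,r)$ be its supremum over all pairs of $d$-level models with $r$
monitored channels whose records have different laws. Let
$\kappa_{\mathrm{full}}(d,r)$ be the same supremum over fully monitored
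models.

\subsection{Known results}

The following description of the likelihood is standard \cite{BG}.

\begin{theorem}\label{thm:likelihood}
The law of the record has density $Z=\Tr\sigma_T$ with respect to $\W$, where
\[
 d\sigma_t=\cL\sigma_t\,dt+\sum_k\cK_k\sigma_t\,dY^k_t,\qquad\sigma_0=\rho_0 .
\]
If the model is fully monitored and $\rho_0=\psi_0\psi_0^*$, then
$Z=\|\psi_T\|^2$, where
\begin{equation}\label{eq:sse}
 d\psi_t=G\psi_t\,dt+\sum_kL_k\psi_t\,dY^k_t,\qquad
 G=-iH-\frac12\sum_kL_k^*L_k .
\end{equation}
\end{theorem}

Iterating the variation of constants formula for $\sigma_t$, and using
$\Tr\circ\,\cL=0$, gives the chaos expansion
\[
 Z=1+\sum_{n\ge1}\ \sum_{k_1,\dots,k_n}\int_{0<t_1<\dots<t_n<T}
 g_n^{k_1,\dots,k_n}(t_1,\dots,t_n)\,dY^{k_1}_{t_1}\cdots dY^{k_n}_{t_n}
\]
in $L^2(\W)$. So the correlation functions determine the law, and for two
models
\begin{equation}\label{eq:equiv}
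 g_n=g'_n\ \text{ for all }n\le m
 \quad\Longleftrightarrow\quad Z-Z'\perp\cP_m .
\end{equation}
The right-hand side says that every polynomial statistic of degree at most $m$
has the same mean under both models.

The next two results are used only in Lemma~\ref{lem:poly}.

\begin{theorem}\label{thm:tools}\leavevmode
\begin{itemize}
\item[(i)] \textup{(Bouleau and Hirsch; see \cite[Section~2.1]{Nua}.)}
Let $\Pi$ be an $\RR^n$-valued Wiener functional with components in
$\mathbb D^{1,2}$ and Malliavin matrix $\Gamma$. The image under $\Pi$ of
Wiener measure restricted to $\{\det\Gamma>0\}$ is absolutely continuous.
\item[(ii)] \textup{(Prokhorov's theorem; see \cite[Section~19]{BR}.)}
Consider i.i.d.\ vectors in $\RR^n$ with finite third moments and nonsingular
covariance. If the law of some partial sum has a nonzero absolutely continuous
part, then the central limit theorem holds in total variation.
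\end{itemize}
\end{theorem}

\section{Main results}\label{sec:main}

\subsection{Fully monitored case}

Let $\Theta=[-1,1]$. Our first theorem gives a parameter that is identifiable
but is absent from the first $m$ correlation functions.

\begin{theorem}\label{thm:phase}
Let $q,\ell$ be positive integers with $q\ell\ge5$, and let
\[
 m=\Bigl\lfloor\frac{q\ell-1}{2}\Bigr\rfloor,\qquad
 d\ge\frac{\ell(\ell+1)}2+q+1 .
\]
There are a Hamiltonian $H$, operators $L_1,L_2,L_3\in M_d(\CC)$ and a pure
state $\rho_0$ with the following property. For every $T>0$, the fully
monitored models with measurement operators $(L_1,L_2,e^{i\theta}L_3)$,
$\theta\in\Theta$, satisfy:
\begin{itemize}
\item[(i)] The functions $g_1,\dots,g_m$ do not depend on $\theta$.
\item[(ii)] The statistic
\[
 U=\int_0^T(Y^1_t-iY^2_t)^m\,dY^3_t\in\cP_{m+1}
\]
has mean $\E_\theta U=c_Te^{i\theta}$, where $c_T\neq0$ does not depend on
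$\theta$.
\end{itemize}
\end{theorem}

Optimizing over $q$ and $\ell$, and merging two of the channels, gives the
following bound.

\begin{corollary}\label{cor:growth}
There is an absolute constant $C$ such that, for all $d\ge1$ and $r\ge2$,
\[
 \kappa_{\mathrm{full}}(d,r)\ge\sqrt{2/27}\;d^{3/2}-Cd .
\]
For large $d$, the order $m+1$ in Theorem~\ref{thm:phase} can be chosen to
satisfy the same bound.
\end{corollary}

Let $Y^{(1)},\dots,Y^{(N)}$ be independent records from the family of
Theorem~\ref{thm:phase}. By (i), a contrast of the form
$\vartheta\mapsto N^{-1}\sum_i\Psi_\vartheta(Y^{(i)})$ with
$\Psi_\vartheta\in\cP_m$ has the same pointwise limit for every true
parameter. The contrast of \cite{KN} has this form with
$\Psi_\vartheta\in\cP_1$. The next theorem shows that other ways of processing
such data fail as well.

\begin{theorem}\label{thm:stat}
Fix the family of Theorem~\ref{thm:phase}, a time $T>0$, and distinct
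$\theta,\theta'\in\Theta$.
\begin{itemize}
\item[(i)] Let $Q^N_\theta$ be the law of the whole averaged path
$\overline Y{}^N=N^{-1}\sum_iY^{(i)}$. There are constants $0<c\le C<\infty$
such that, for all large $N$,
\[
 cN^{-(m-1)/2}\le\dTV(Q^N_\theta,Q^N_{\theta'})\le CN^{-(m-1)/2}.
\]
\item[(ii)] Let $\Pi=(\Pi_1,\dots,\Pi_n)$ be a finite family in $\cP_m$ that
does not depend on $N$, and let $R^N_\theta$ be the law of
$\overline\Pi{}^N=N^{-1}\sum_i\Pi(Y^{(i)})$. Then
\[
 \lim_{N\to\infty}\dTV(R^N_\theta,R^N_{\theta'})<1 .
\]
\item[(iii)] The estimator
$\hat\theta_N=\arg\bigl(c_T^{-1}N^{-1}\sum_iU(Y^{(i)})\bigr)$ is strongly
consistent, and $\sqrt N(\hat\theta_N-\theta)$ converges in law under $\theta$
to a centered normal distribution.
\end{itemize}
In particular, no estimator that is a function of $\overline Y{}^N$, and no
estimator that is a function of $\overline\Pi{}^N$, is consistent at both
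$\theta$ and $\theta'$.
\end{theorem}

The constants and the asymptotic variance here depend on the model, on $T$ and
on the parameter values. We make no claim of uniformity in $d$.

\subsection{Partially monitored case}

When the operators $V_j$ are allowed, the worst case can be computed exactly.

\begin{theorem}\label{thm:exact}
For all $d\ge1$ and $r\ge1$,
\[
 \kappa_{\mathrm{full}}(d,r)\le\kappa(d,r)=2d^2-1 .
\]
The value $2d^2-1$ is attained by two models that each have one nonzero
measurement operator and at most $d^2$ unmonitored channels. They share the
generator $\cL$ and the initial state $\rho_0$, which is the unique stationary
state of $\cL$ and has full rank.
\end{theorem}

The upper bound is the usual dimension count, as in \cite{RE,LQ}. The new part
is that \eqref{eq:sme} attains it.

\section{Proof of the main results}\label{sec:proofs}

\subsection{Fully monitored case}

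Write $X_t=(Y^1_t,Y^2_t)$ and $\zeta_t=Y^1_t+iY^2_t$. The dot denotes the
bilinear product on $\CC^2$.

\subsubsection{Proof of Theorem~\ref{thm:phase}}

We first construct the function that will become the interference term.

\begin{lemma}\label{lem:waves}
There are unit vectors $\omega_1,\dots,\omega_q\in\RR^2$ and complex
polynomials $p_1,\dots,p_q$ on $\RR^2$ of degree less than $\ell$ such that
\begin{equation}\label{eq:F}
 F(y)=\sum_{j=1}^qe^{i\omega_j\cdot y}p_j(y)
\end{equation}
satisfies, under $\W$ and for every $t>0$,
\begin{equation}\label{eq:Fprops}
 F(X_t)\perp\cP_{m-1},\qquad
 \E[\zeta_t^mF(X_t)]=0,\qquad
 \E[\bar\zeta_t^{\,m}F(X_t)]=(-1)^{\ell+1}(it)^me^{-t/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $f$ holomorphic on $\CC\setminus\{0\}$, put
\begin{equation}\label{eq:Lambda}
 \Lambda(f)=\frac1{2\pi i}\Bigl(\oint_{|w|=2}-\oint_{|w|=1/2}\Bigr)
 \frac{w^{m-1}f(w)}{(w^q-1)^\ell}\,dw .
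\end{equation}
Take $f(w)=w^n$. If $n\le m$, the integrand is $O(|w|^{-2})$ at infinity
because $q\ell\ge2m+1$, so the outer integral vanishes. If $n>-m$, the
integrand is holomorphic in the unit disc, so the inner integral vanishes. If
$n=-m$, its residue at $0$ is $(-1)^\ell$. Hence
\begin{equation}\label{eq:Lambdavalues}
 \Lambda(w^n)=0\quad(-m<n\le m),\qquad\Lambda(w^{-m})=(-1)^{\ell+1}.
\end{equation}

Define
\[
 \omega(w)=\Bigl(\frac{w+w^{-1}}2,\frac{w-w^{-1}}{2i}\Bigr),\qquad
 F(y)=\Lambda\bigl(w\mapsto e^{i\omega(w)\cdot y}\bigr).
\]
Note that $\omega(w)\cdot\omega(w)=1$ for all $w\ne0$. Let
$w_j=e^{2\pi ij/q}$ and $\omega_j=\omega(w_j)$, which is a real unit vector.
The residue theorem gives \eqref{eq:F} with
\[
 p_j(y)=\operatorname*{Res}_{w=w_j}
 \frac{w^{m-1}e^{i(\omega(w)-\omega_j)\cdot y}}{(w^q-1)^\ell}.
\]
The denominator vanishes to order $\ell$ at $w_j$, and
$\omega(w)-\omega_j=O(w-w_j)$. So only the terms of degree less than $\ell$ in
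the exponential series contribute, and $p_j$ is a polynomial of degree less
than $\ell$.

Since $\omega(w)\cdot\omega(w)=1$, the process $e^{i\omega(w)\cdot X_t+t/2}$
is the stochastic exponential of $i\omega(w)\cdot X$. The component of
$e^{i\omega(w)\cdot X_t}$ in the $n$th chaos is therefore
\[
 e^{-t/2}\,i^n\sum_{k_1,\dots,k_n\in\{1,2\}}
 \omega(w)_{k_1}\cdots\omega(w)_{k_n}
 \int_{0<t_1<\dots<t_n<t}dY^{k_1}_{t_1}\cdots dY^{k_n}_{t_n}.
\]
This is a Laurent polynomial in $w$ with exponents in $[-n,n]$, so $\Lambda$
annihilates it when $n<m$. The map $w\mapsto e^{i\omega(w)\cdot X_t}$ is
continuous into $L^2(\W)$, so $\Lambda$ commutes with the chaos projections.
This proves $F(X_t)\perp\cP_{m-1}$.

Finally, $i\omega(w)\cdot X_t=\alpha\bar\zeta_t+\beta\zeta_t$ with
$\alpha=iw/2$ and $\beta=i/(2w)$. For all complex $\alpha,\beta$ we have
$\E e^{\alpha\bar\zeta_t+\beta\zeta_t}=e^{2t\alpha\beta}$. Differentiating $m$
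times in $\beta$, or in $\alpha$, yields
\[
 \E[\zeta_t^me^{i\omega(w)\cdot X_t}]=(itw)^me^{-t/2},\qquad
 \E[\bar\zeta_t^{\,m}e^{i\omega(w)\cdot X_t}]=(it/w)^me^{-t/2}.
\]
Applying $\Lambda$ and using \eqref{eq:Lambdavalues} gives the other two
assertions.
\end{proof}

Next we store all the amplitudes in one small Hilbert space. Regard
$p=(p_1,\dots,p_q)$ as a single $\CC^q$-valued polynomial. It is nonzero by
\eqref{eq:Fprops}. Let
\[
 \cS=\operatorname{span}_{\CC}\{\partial_1^a\partial_2^bp:\ a,b\ge0\}.
\]
Derivatives with $a+b\ge\ell$ vanish, so $\dim\cS\le\ell(\ell+1)/2$ for every
$q$. The space $\cS$ is invariant under $\partial_1$ and $\partial_2$, and
hence under translations by Taylor's formula. With $B$ a standard planar
Brownian motion, give $\cS$ the inner product
\begin{equation}\label{eq:gram}
 \langle\phi,\phi'\rangle_{\cS}
 =\int_0^\infty e^{-2t}\,\E\langle\phi(B_t),\phi'(B_t)\rangle_{\CC^q}\,dt .
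\end{equation}
It is finite and positive definite because the elements of $\cS$ are
polynomials. Define $A:\cS\to\cS$ and $J:\cS\to\CC^q$ by
\[
 A\phi=-\phi+\tfrac12(\partial_1^2+\partial_2^2)\phi,\qquad J\phi=\phi(0).
\]

\begin{lemma}\label{lem:balance}
With adjoints taken with respect to \eqref{eq:gram},
\[
 A+A^*+\partial_1^*\partial_1+\partial_2^*\partial_2+J^*J=0 .
\]
\end{lemma}

\begin{proof}
For $\phi\in\cS$, It\^o's formula gives
\[
 \frac d{dt}\Bigl(e^{-2t}\E|\phi(B_t)|^2\Bigr)
 =e^{-2t}\E\Bigl[\bigl(2\Real\langle\phi,A\phi\rangle_{\CC^q}
 +|\partial_1\phi|^2+|\partial_2\phi|^2\bigr)(B_t)\Bigr].
\]
Integrating over $(0,\infty)$, we obtain
$-|J\phi|^2=2\Real\langle\phi,A\phi\rangle_{\cS}
+\|\partial_1\phi\|_{\cS}^2+\|\partial_2\phi\|_{\cS}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Identify $\CC^d$ with an orthogonal sum $\cS\oplus\CC^q\oplus\mathcal E$. The
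hypothesis on $d$ gives $\dim\mathcal E\ge1$. For $k=1,2$, let $\Omega_k$ be
the diagonal matrix of the $k$th coordinates of $\omega_1,\dots,\omega_q$, so
that $\Omega_1^2+\Omega_2^2=I$. Set
\begin{equation}\label{eq:operators}
\begin{gathered}
 L_k=\partial_k\oplus(-i\Omega_k)\oplus0\quad(k=1,2),\qquad
 L_3(\phi,v,e)=(0,J\phi,0),\\
 G=A\oplus(-\tfrac12I)\oplus0 .
\end{gathered}
\end{equation}
Lemma~\ref{lem:balance} gives $G+G^*+\sum_kL_k^*L_k=0$. Hence
$H=i(G+\frac12\sum_kL_k^*L_k)$ is self-adjoint, and $G$ is the operator in
\eqref{eq:sse}. Replacing $L_3$ by $e^{i\theta}L_3$ changes neither $H$ nor
$G$.

Take $\psi_0=(c_1p,c_2\mathbf 1,e)$, where $c_1,c_2>0$ and $e\in\mathcal E$
are chosen so that the three components have squared norms $1/4$, $1/4$ and
$1/2$. We claim that the solution of \eqref{eq:sse} is $\psi_t=(\phi_t,v_t,e)$,
with
\begin{equation}\label{eq:solution}
\begin{gathered}
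 \phi_t=c_1e^{-t}p(\,\cdot+X_t),\qquad
 v_{t,j}=e^{-i\omega_j\cdot X_t}\bigl(c_2+e^{i\theta}\xi_{t,j}\bigr),\\
 \xi_{t,j}=c_1\int_0^te^{-u}e^{i\omega_j\cdot X_u}p_j(X_u)\,dY^3_u .
\end{gathered}
\end{equation}
Indeed, $J\phi_t=c_1e^{-t}p(X_t)$, and $X$ and $Y^3$ have zero covariation.
So It\^o's formula gives
\begin{align*}
 d\phi_t&=A\phi_t\,dt+\partial_1\phi_t\,dY^1_t+\partial_2\phi_t\,dY^2_t,\\
 dv_t&=-\tfrac12v_t\,dt-i\Omega_1v_t\,dY^1_t-i\Omega_2v_t\,dY^2_t
 +e^{i\theta}J\phi_t\,dY^3_t ,
\end{align*}
which is \eqref{eq:sse}.

By Theorem~\ref{thm:likelihood}, the likelihood is $Z_\theta=\|\psi_T\|^2$.
The vectors $\omega_j$ are real, so the factors $e^{-i\omega_j\cdot X_T}$ drop
out of the norm. We find
\begin{equation}\label{eq:Z}
 Z_\theta=Z^\circ+e^{i\theta}D+e^{-i\theta}\overline D,\qquad
 Z_\theta\ge|e|^2=\tfrac12,
\end{equation}
where $Z^\circ=\frac34+\|\phi_T\|_{\cS}^2+|\xi_T|^2$ does not depend on
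$\theta$, and
\[
 D=c_2\sum_j\xi_{T,j}=c_1c_2\int_0^Te^{-t}F(X_t)\,dY^3_t .
\]
The It\^o integral maps adapted processes with values in the $n$th chaos into
the $(n+1)$st chaos. Since $F(X_t)\perp\cP_{m-1}$, it follows that
$D\perp\cP_m$. The space $\cP_m$ is closed under conjugation, so
$\overline D\perp\cP_m$ as well. By \eqref{eq:equiv}, this proves (i).

For (ii), $U\in\cP_{m+1}$ because $\bar\zeta_t^{\,m}\in\cP_m$. Under
$Y^3\mapsto-Y^3$ the variable $Z^\circ$ is even and $U$ is odd, so
$\E[UZ^\circ]=0$. The It\^o isometry and \eqref{eq:Fprops} give
\begin{equation}\label{eq:cT}
 \E[U\overline D]=0,\qquad
 \E[UD]=c_1c_2(-1)^{\ell+1}i^m\int_0^Tt^me^{-3t/2}\,dt=:c_T\ne0 .
\end{equation}
Therefore $\E_\theta U=\E[UZ_\theta]=c_Te^{i\theta}$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:growth}}

\begin{proof}
It suffices to treat large $d$. Take $\ell=\lfloor\sqrt{2d/3}\rfloor$ and
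$q=d-1-\ell(\ell+1)/2=2d/3+O(\sqrt d)$. Distinct parameters in
Theorem~\ref{thm:phase} then have separation order
\[
 m+1\ge q\ell/2=\sqrt{2/27}\,d^{3/2}+O(d).
\]
Adding zero measurement operators covers every $r\ge3$.

For $r=2$, start from \eqref{eq:operators} and use the measurement operators
$\widetilde L_1=L_1+e^{i\theta}L_3$ and $L_2$, together with
$\widetilde G=G-e^{i\theta}L_1^*L_3$. The cross terms cancel, so
\[
 \widetilde G+\widetilde G^*+\widetilde L_1^*\widetilde L_1+L_2^*L_2=0 .
\]
This defines a fully monitored model, whose Hamiltonian now depends on
$\theta$. Replace $dY^3$ by $dY^1$ in \eqref{eq:solution}. The new covariation
adds $-i\Omega_1e^{i\theta}J\phi_t\,dt$ to $dv_t$, which is exactly the
contribution of $-e^{i\theta}L_1^*L_3$. So \eqref{eq:solution} again solves
\eqref{eq:sse}. With $dY^1$ in place of $dY^3$ in $D$ and $U$, the relations
\eqref{eq:Z}, \eqref{eq:cT} and $D\perp\cP_m$ hold as before. Thus
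$Z_\theta-Z_{\theta'}\perp\cP_m$, while
$\E[U(Z_\theta-Z_{\theta'})]=c_T(e^{i\theta}-e^{i\theta'})\ne0$ for
$\theta\ne\theta'$. The separation order is again $m+1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}
By \eqref{eq:Z}, the densities $Z_\theta$ and $Z_{\theta'}$ lie in $L^2(\W)$
and are at least $1/2$. By Theorem~\ref{thm:phase}, their difference is
orthogonal to $\cP_m$ but not to $\cP_{m+1}$, and $m\ge2$. So (i) follows from
Lemma~\ref{lem:sum}.

For (ii), pass to real and imaginary parts and discard any statistic that is
an affine function of the remaining ones. This does not change the total
variation distance. If nothing remains, the distance is zero. Otherwise we may
assume that $1,\Pi_1,\dots,\Pi_n$ are real and linearly independent. The mean
$\mu$ of $\Pi$ is the same under $\theta$ and $\theta'$. By
Lemma~\ref{lem:poly}, the two laws of $\sqrt N(\overline\Pi{}^N-\mu)$ converge
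in total variation to nondegenerate normal laws. The distance between two such
laws is less than $1$, which proves (ii).

Part (iii) follows from $\E_\theta U=c_Te^{i\theta}$ and
$\E_\theta|U|^2<\infty$, by the strong law of large numbers, the central limit
theorem and the delta method.

Finally, suppose that an estimator $\tilde\theta_N$ is consistent at $\theta$
and $\theta'$. Then the event
$\{|\tilde\theta_N-\theta|<|\theta-\theta'|/2\}$ has probability tending to
$1$ under $\theta$ and to $0$ under $\theta'$. By (i) and (ii), this is
impossible for a function of $\overline Y{}^N$ or of $\overline\Pi{}^N$.
\end{proof}

\subsection{Partially monitored case}

\subsubsection{The upper bound}

\begin{lemma}\label{lem:upper}
If two $d$-level models have $g_n=g_n'$ for all $n\le2d^2-1$, then their
records have the same law.
\end{lemma}

\begin{proof}
On $M_d(\CC)\oplus M_d(\CC)$ put $\widehat\cL=\cL\oplus\cL'$,
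$\widehat\cK_k=\cK_k\oplus\cK_k'$ and $\tau(\rho,\rho')=\Tr\rho-\Tr\rho'$.
Let $\cV_0$ be the smallest $\widehat\cL$-invariant subspace containing
$(\rho_0,\rho_0')$. Let $\cV_{n+1}$ be the smallest such subspace containing
$\cV_n$ and all $\widehat\cK_k\cV_n$. Once two consecutive spaces agree, the
sequence is constant. Since $\dim\cV_0\ge1$ and the ambient dimension is
$2d^2$, it is constant from $n=2d^2-1$ on.

We have $\tau\widehat\cL=0$ and $\tau(\rho_0,\rho_0')=0$. Expand \eqref{eq:gn}
in powers of $t_1,t_2-t_1,\dots,t_n-t_{n-1}$. This shows that $g_j=g_j'$ for
all $j\le n$ if and only if $\tau$ vanishes on $\cV_n$. Hence agreement up to
order $2d^2-1$ implies agreement at all orders, and so $Z=Z'$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:exact}}

We first match moments using exponents of the special form
$\lambda_a+\bar\lambda_b$, which is the form taken by the eigenvalues of
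$\rho\mapsto L\rho+\rho L^*$.

\begin{lemma}\label{lem:moments}
There are $\lambda,\lambda'\in\CC^d$ and positive definite matrices
$M,M'\in M_d(\CC)$ such that the numbers
\[
 \mu_n=\sum_{a,b}M_{ab}(\lambda_a+\bar\lambda_b)^n,\qquad
 \mu'_n=\sum_{a,b}M'_{ab}(\lambda'_a+\bar\lambda'_b)^n
\]
satisfy $\mu_0=\mu_0'=1$, agree for $n\le2d^2-2$, and differ for $n=2d^2-1$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$ and $1\le a\le2d$, put $u_a=\varepsilon a/2+i2^a$. Let
$\mathcal I$ be the set of the $2d^2$ pairs $(a,b)$ with $a\equiv b\pmod2$,
and put $z_{ab}=u_a+\bar u_b$. The numbers $2^a-2^b$ with $a\ne b$ are
distinct and nonzero, and $z_{aa}=\varepsilon a$. So the $z_{ab}$ are
distinct. Define
\[
 \chi(z)=\prod_{(a,b)\in\mathcal I}(z-z_{ab}),\qquad
 c_{ab}=\frac1{\chi'(z_{ab})}.
\]
Summing the residues of $z^n/\chi(z)$ gives
\begin{equation}\label{eq:lagrange}
 \sum_{(a,b)\in\mathcal I}c_{ab}z_{ab}^n=
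 \begin{cases}0,&0\le n\le2d^2-2,\\1,&n=2d^2-1.\end{cases}
\end{equation}
Since $\bar z_{ab}=z_{ba}$, the polynomial $\chi$ is real and
$\bar c_{ab}=c_{ba}$.

Now let $\varepsilon\downarrow0$. If $a\ne b$, then $z_{ab}$ tends to a simple
root of the limiting polynomial, so $c_{ab}$ stays bounded. On the diagonal,
\[
 \chi'(z_{aa})=\varepsilon^{2d-1}\prod_{\substack{1\le j\le2d\\ j\ne a}}(a-j)
 \prod_{\substack{(b,b')\in\mathcal I\\ b<b'}}|z_{aa}-z_{bb'}|^2 .
\]
This has sign $(-1)^a$ and tends to zero, so $(-1)^ac_{aa}\to+\infty$. For
small $\varepsilon$, the Hermitian matrices $(c_{ab})_{a,b\text{ even}}$ and
$(-c_{ab})_{a,b\text{ odd}}$ are therefore positive definite. By
\eqref{eq:lagrange} with $n=0$, their entries have the same sum $\nu$, and
$\nu>0$ by positive definiteness. Divide them by $\nu$ to obtain $M$ and $M'$.
Take $\lambda=(u_a)_{a\text{ even}}$ and $\lambda'=(u_a)_{a\text{ odd}}$. Then
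$\nu(\mu_n-\mu'_n)$ is the left-hand side of \eqref{eq:lagrange}.
\end{proof}

The next lemma realizes both sequences with a single state.

\begin{lemma}\label{lem:state}
There are a density matrix $\rho_0$ of full rank and $L,L'\in M_d(\CC)$ such
that the maps $\cK\rho=L\rho+\rho L^*$ and $\cK'\rho=L'\rho+\rho L'^*$ satisfy
\[
 \Tr(\cK^n\rho_0)=\mu_n,\qquad\Tr(\cK'^n\rho_0)=\mu_n'\qquad(n\ge0).
\]
\end{lemma}

\begin{proof}
For real $\eta$ and positive definite $Q$, consider the equation
\begin{equation}\label{eq:Q}
 Q_{ba}\bigl(1+\eta\,(Q^{-1})_{ab}\bigr)=M_{ab}\qquad(1\le a,b\le d).
\end{equation}
The left-hand side is a Hermitian matrix that depends smoothly on $(\eta,Q)$
and equals $Q^\top$ when $\eta=0$. By the implicit function theorem,
\eqref{eq:Q} has a positive definite solution near $M^\top$ for every small
$\eta>0$. Put
\[
 S=Q^{1/2},\qquad L=S\diag(\lambda)S^{-1},\qquad \psi=S\mathbf 1,\qquad
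 \rho_0=\psi\psi^*+\eta I=S(\mathbf 1\mathbf 1^*+\eta Q^{-1})S .
\]
For real $u$, equation \eqref{eq:Q} gives
\[
 \Tr(e^{u\cK}\rho_0)=\Tr(e^{uL}\rho_0e^{uL^*})
 =\sum_{a,b}e^{u(\lambda_a+\bar\lambda_b)}
 \bigl(1+\eta(Q^{-1})_{ab}\bigr)Q_{ba}
 =\sum_{a,b}M_{ab}e^{u(\lambda_a+\bar\lambda_b)} .
\]
Thus $\Tr(\cK^n\rho_0)=\mu_n$ for all $n$, and in particular $\Tr\rho_0=1$.

Repeat the construction for $(M',\lambda')$, with $\eta$ small enough for
both. This gives $L'$ and $\rho_0'=\psi'\psi'^*+\eta I$. Both states have
trace one, so $|\psi|=|\psi'|$. Conjugating $L'$ and $\rho_0'$ by a unitary
that maps $\psi'$ to $\psi$ makes the two states equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:upper} gives $\kappa_{\mathrm{full}}(d,r)\le\kappa(d,r)\le
2d^2-1$. For the lower bound we may take $r=1$, since zero measurement
operators can be added. Let $\rho_0,L,L'$ be as in Lemma~\ref{lem:state}, and
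put $\Phi\rho=\Tr(\rho)\rho_0$.

The Choi matrix of $\Phi$ is $I\otimes\rho_0$, which is positive definite. For
large $\gamma>0$, the map $\rho\mapsto\gamma\Phi\rho-L\rho L^*$ therefore has
a positive Choi matrix, and can be written as
$\rho\mapsto\sum_{j=1}^{d^2}V_j\rho V_j^*$. Taking traces gives
$L^*L+\sum_jV_j^*V_j=\gamma I$. So the model with $H=0$, measurement operator
$L$ and unmonitored operators $V_j$ has
\[
 \cL=\gamma(\Phi-\mathrm{id}),\qquad
 e^{t\cL}=e^{-\gamma t}\,\mathrm{id}+(1-e^{-\gamma t})\Phi .
\]
Its unique stationary state is $\rho_0$. Choosing $\gamma$ large enough for
$L'$ as well, we get a second model with the same $\cL$ and $\rho_0$.

Insert the formula for $e^{t\cL}$ into \eqref{eq:gn}, and use
$e^{t_1\cL}\rho_0=\rho_0$. Each factor $\Phi$ splits the trace into a product.
Hence
\[
 g_n(t_1,\dots,t_n)=e^{-\gamma(t_n-t_1)}\mu_n+\pi_n(\mu_1,\dots,\mu_{n-1}),
\]
where $\pi_n$ is a polynomial whose coefficients depend only on $\gamma$ and
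the times. The same formula holds for $g_n'$ with $\mu'$ in place of $\mu$. By
Lemma~\ref{lem:moments}, the separation order is $2d^2-1$.
\end{proof}

\section{An explicit example}\label{sec:example}

Take $\ell=1$ and $q=7$ in Theorem~\ref{thm:phase}, so that $m=3$ and $d=9$.
Then $p_j=w_j^3/7$ is constant and $\cS$ is one-dimensional. In an orthonormal
basis $|0\rangle,\dots,|8\rangle$, the construction gives $H=0$ and
\begin{gather*}
 L_1=-i\sum_{j=1}^7\cos\frac{2\pi j}7\,|j\rangle\langle j|,\qquad
 L_2=-i\sum_{j=1}^7\sin\frac{2\pi j}7\,|j\rangle\langle j|,\qquad
 L_3=\sqrt{\frac27}\sum_{j=1}^7e^{6\pi ij/7}|j\rangle\langle0|,\\
 \psi_0=\frac12|0\rangle+\frac1{2\sqrt7}\sum_{j=1}^7|j\rangle
 +\frac1{\sqrt2}|8\rangle .
\end{gather*}
The mean signal and the two- and three-point functions do not depend on the
phase of $L_3$, while the four-point function determines it. For two distinct
phases, the laws of the averaged record are at distance of order $1/N$.

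Orders beyond the classical bound $2d-1$ come from larger $\ell$, as the
following values show.
\[
\begin{array}{rrrrr}
\toprule
 d&\ell&q&\text{separation order }m+1&2d-1\\
\midrule
 9&1&7&4&17\\
 100&8&63&252&199\\
 1000&25&674&8425&1999\\
\bottomrule
\end{array}
\]

\appendix
\section{Auxiliary lemmas}\label{app}

Below, $*$ denotes convolution of measures on path space, and $\|\cdot\|$ is
the total variation norm of a signed measure.

\begin{lemma}\label{lem:sum}
Let $P=Z\W$ and $P'=Z'\W$ be probability measures with $Z,Z'\in L^2(\W)$ and
$Z,Z'\ge1/2$. Let $m\ge2$, and suppose that $\delta=Z-Z'$ is orthogonal to
$\cP_m$ but not to $\cP_{m+1}$. Then $N^{(m-1)/2}\dTV(P^{*N},P'^{*N})$ is
bounded above and away from zero for large $N$.
\end{lemma}

\begin{proof}
Let $B^0,\dots,B^K$ be independent with law $\W$. The signed measure
$(\delta\W)*\W^{*K}$ has density $\E[\delta(B^0)\mid B^0+\dots+B^K]$ with
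respect to $\W^{*(K+1)}$. The process $(B^0+\dots+B^K)/\sqrt{K+1}$ is a Wiener
process whose correlation with $B^0$ is $(K+1)^{-1/2}$. By Mehler's formula
\cite[Section~1.4]{Nua}, conditioning on it multiplies the $n$th chaos by
$(K+1)^{-n/2}$. Since $\delta\perp\cP_m$,
\begin{equation}\label{eq:smoothing}
 \|(\delta\W)*\W^{*K}\|\le(K+1)^{-(m+1)/2}\|\delta\|_{L^2(\W)} .
\end{equation}
Next,
\[
 P^{*N}-P'^{*N}=\sum_{j=0}^{N-1}(\delta\W)*P^{*j}*P'^{*(N-1-j)} .
\]
Each of $P$ and $P'$ is an equal mixture of $\W$ and another probability
measure. Expand the last $N-1$ factors of each term accordingly. The number
$K$ of factors $\W$ is binomial with parameters $N-1$ and $1/2$, and
convolution with the other factors does not increase the norm. By
\eqref{eq:smoothing},
\[
 \|P^{*N}-P'^{*N}\|\le N\|\delta\|_{L^2(\W)}\,
 \E\bigl[(K+1)^{-(m+1)/2}\bigr].
\]
By Hoeffding's inequality, $K<(N-1)/4$ has probability at most $e^{-(N-1)/8}$.
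So the right-hand side is $O(N^{-(m-1)/2})$.

For the lower bound, polarization shows that $\cP_m$ and the powers
$I(f)^{m+1}$ span a dense subspace of $\cP_{m+1}$. Hence there is a real $f$
with $\beta=\E[\delta\,I(f)^{m+1}]\ne0$. Let $\varphi_1$ and $\varphi_2$ be
the characteristic functions of $I(f)$ under $P$ and $P'$. All moments are
finite and the first $m$ agree, so
\[
 \frac{\varphi_1(u)}{\varphi_2(u)}
 =1+\frac{\beta(iu)^{m+1}}{(m+1)!}+o(u^{m+1})\qquad(u\to0).
\]
Take $u=N^{-1/2}$. Then $|\varphi_2(u)|^N\to e^{-v/2}$, where $v$ is the
variance of $I(f)$ under $P'$. Also $Nu^{m+1}\to0$, because $m\ge2$. Therefore
\[
 2\dTV(P^{*N},P'^{*N})\ge|\varphi_1(u)^N-\varphi_2(u)^N|
 \sim\frac{|\beta|e^{-v/2}}{(m+1)!}\,N^{-(m-1)/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
Let $P=Z\W$ be a probability measure with $Z\in L^2(\W)$ and $Z\ge1/2$. Let
$\Pi_1,\dots,\Pi_n\in\cP_m$ be real, with $1,\Pi_1,\dots,\Pi_n$ linearly
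independent. For independent records with law $P$, the vector
$\sqrt N(\overline\Pi{}^N-\E_P\Pi)$ converges in total variation to a
nondegenerate centered normal law.
\end{lemma}

\begin{proof}
Elements of $\cP_m$ belong to $\mathbb D^{1,2}$ and have moments of all orders
under $\W$. By the Cauchy--Schwarz inequality, they have moments of all orders
under $P$. For $v\in\RR^n\setminus\{0\}$, the variable $v\cdot\Pi$ is not
almost surely constant under $\W$, and hence not under $P\ge\W/2$. So the
covariance of $\Pi$ under $P$ is nonsingular.

Let $\Gamma$ be the Malliavin matrix of $\Pi$. For $v\neq0$, the number
$v^\top\Gamma v$ is the squared norm of the derivative of the nonconstant
variable $v\cdot\Pi$. It is therefore positive with positive probability. Let
$B^1,\dots,B^n$ be independent with law $\W$. The Malliavin matrix of
$\sum_{i\le n}\Pi(B^i)$ is $\sum_{i\le n}\Gamma(B^i)$. The kernel of a sum of
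positive semidefinite matrices is the intersection of their kernels. So
whenever a partial sum is singular, the next summand raises its rank with
positive conditional probability. The full sum is thus invertible with
positive probability.

By Theorem~\ref{thm:tools}(i), the law of $\sum_{i\le n}\Pi(B^i)$ has a
nonzero absolutely continuous part. The same holds under
$P^{\otimes n}\ge2^{-n}\W^{\otimes n}$. Theorem~\ref{thm:tools}(ii) now gives
the result.
\end{proof}

\end{document}
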